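\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\sC}{{\sf C}}
\newcommand{\sA}{{\sf A}}

\begin{document}

\begin{center}
{\large\bf
Dynkin diagrams and D-finite stationary distributions\\
in the Langevin model with spatially correlated\\
additive and multiplicative noise}
\end{center}
\begin{center}
(Claude. Autonomous unpublished manuscript)
\end{center}

\begin{abstract}
The stationary distribution of the Langevin model with multiplicative noise is
explicit when the noise is uncorrelated, but no general formula is known when it
is spatially correlated. We show that, for a nonsingular noise covariance $\sC$
and apart from a list of exceptions, there is none in a large class of functions.
First let the noise be purely multiplicative, and let the drift, which may be
nonlinear and coupled, be continuous and positive at the origin. If the stationary
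density is D-finite (holonomic) or an exp-log function, then $(2C_{ij}/C_{ii})$ is
the Cartan matrix of a Dynkin diagram. One positively correlated pair of units
therefore excludes both kinds of formula. For uncoupled linear units this condition
is equivalent to D-finiteness, which gives a converse to the Whittaker-function
solution of Baudoin and O'Connell. We also find all D-finite cases of uncoupled
linear units subjected to nondegenerate additive noise together with
multiplicative noise of equal intensities.
\end{abstract}

\noindent {\it PACS No.}: 05.10.Gg, 05.40.Ca, 02.30.Ik

\section{Introduction}

Langevin equations with additive and multiplicative noise are a standard
description of stochastic ensembles, among them the firing rates of neurons.
Quantities such as the entropy and the Fisher information require the whole
stationary distribution. For uncoupled linear units this distribution is Gaussian
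if the noise is additive, whatever its spatial correlation. With uncorrelated
multiplicative noise it is a product of explicit one-unit densities.

The remaining case, that of correlated multiplicative noise, was studied by Hasegawa
\cite{Has1}. He treated its synchrony and variability by a moment method, and left
open the problem of finding an analytic expression for its stationary distribution.
Gaussian \cite{AD} and maximum-entropy \cite{Has2} distributions have been used as
substitutes. Without additive noise and coupling, the problem asks for the joint law
of the integrals $\int_0^\infty e^{B_i(t)-\lambda_it}dt$ of correlated Brownian
motions, that is, for a multivariate form of Dufresne's identity \cite{Duf}.
Baudoin and O'Connell \cite{BO} expressed the Laplace transform of this law by a
Whittaker function when the covariance is the Gram matrix of a system of simple roots
(see also Ref.~\cite{Chh}). To our knowledge, it has not been decided whether
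comparable formulas exist for other nonsingular covariances.

The aim of this paper is to decide the question for two classes of functions.
One is the class of D-finite functions, which contains the algebraic, Bessel,
hypergeometric and Whittaker functions. The other is the class of exp-log functions,
which contains everything obtained by real algebraic operations, exponentials,
logarithms and implicit equations. For a nonsingular covariance, purely multiplicative
noise, and any continuous drift that is positive at the origin, we prove that a density
in either class forces a root system. For uncoupled linear units we classify the
D-finite cases, both without additive noise and, when the multiplicative intensities
are equal, with nondegenerate additive noise. In particular, the uncoupled model of
Ref.~\cite{Has1} with $N\ge3$ units and nonsingular, correlated multiplicative noise
never has a D-finite density.

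In Sec.~2 we state and prove the results. A formula for the density is shown to
yield an algebraic solution of an eikonal equation, and we determine when such a
solution can exist. Related studies and neuron ensembles are discussed in Sec.~3,
and Sec.~4 gives the conclusion. Two parts of the proofs are placed in the Appendices.

\section{Formulation}

\subsection{Adopted model}

We consider $N\ge2$ units obeying the Stratonovich equations
\begin{equation}
dx_i=b_i(x)\,dt+x_i\circ dB_i+dW_i .
\label{eq:model}
\end{equation}
Here $B$ and $W$ are independent Brownian motions with
$\langle B_i(t)B_j(t)\rangle=C_{ij}t$ and $\langle W_i(t)W_j(t)\rangle=A_{ij}t$.
The matrix $\sC$ is positive definite throughout, and $\sA$ is either zero or
positive definite. The stationary density is denoted by $p$.

The model of Ref.~\cite{Has1} with a constant input $I$ has
\begin{gather}
b_i=-\lambda x_i+H\Big(\frac{w}{N-1}\sum_{j\ne i}x_j+I\Big),\qquad
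H(u)=\frac{\max(u,0)}{\sqrt{u^2+1}},\nonumber\\
C_{ij}=\alpha^2[\delta_{ij}+c_M(1-\delta_{ij})],\qquad
A_{ij}=\beta^2[\delta_{ij}+c_A(1-\delta_{ij})].
\label{eq:has}
\end{gather}
We call the model {\it uncoupled} if $b_i=h_i-\lambda_ix_i$ with $\lambda_i>0$.
Its unique stationary law is then the joint law of
\begin{equation}
x_i=\int_0^\infty e^{B_i(t)-\lambda_it}\,[h_i\,dt+dW_i(t)] .
\label{eq:perp}
\end{equation}
In this case $p$ is analytic by ellipticity, on $\mathbb R^N$ if $\sA\neq0$ and on
the open positive orthant if $\sA=0$ and all $h_i>0$.

We write $\theta_i$ for the Euler operator of the $i$th variable in use, for example
$x_i\partial/\partial x_i$ or $k_i\partial/\partial k_i$. The letters $K$ and $c$
denote positive constants which may change from line to line.

\subsection{Two classes of closed forms}

An analytic function is {\it D-finite} if, in each variable separately, it satisfies
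a nonzero linear ordinary differential equation (ODE) whose coefficients are
polynomials in all the variables. We use two standard facts.
\begin{itemize}
\item[(D1)] If $f$ is D-finite, the functions $x^a\partial^{a'}f$ with
$|a|+|a'|\le n$ span a space of dimension $O(n^N)$ \cite{Lip}. Counting monomials, we
see that for each $i$ the function $f$ is annihilated by a nonzero polynomial in
$x_i,\theta_1,\dots,\theta_N$, and by a nonzero polynomial in
$x_i,\partial_1,\dots,\partial_N$.
\item[(D2)] A linear system with polynomial coefficients is holonomic if the common
zeros of its principal symbols have dimension at most $N$ in $\mathbb C^{2N}$.
Fourier and Laplace transforms of holonomic systems are holonomic, and analytic
solutions of holonomic systems are D-finite \cite{Bj}.
\end{itemize}

We call a real function {\it exp-log} if it is definable, with real parameters, in
the ordered real field with exponentiation. This class contains the real algebraic
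functions, $\exp$ and $\ln$. It is closed under composition, inversion,
differentiation, and suprema and limits over real variables. We use the following
consequences of Wilkie's theorem \cite{Wil,JW}.
\begin{itemize}
\item[(E1)] A bounded exp-log function of one variable has a limit at infinity.
An exp-log function on an open set is $C^2$ on a dense open subset.
\item[(E2)] An exp-log function on an interval agrees, on a subinterval, with the
component $y_1(t)$ of an analytic solution of $n$ polynomial equations in
$t,y_1,\dots,y_n,e^{y_1},\dots,e^{y_n}$, whose Jacobian with respect to
$(y_1,\dots,y_n)$ is nonzero along the solution.
\end{itemize}

\subsection{Main results}

We say that $\sC$ is {\it of Dynkin type} if
\begin{equation}
2C_{ij}/C_{ii}\in\{0,-1,-2,-3\}\qquad\mbox{for all } i\ne j .
\label{eq:dynkin}
\end{equation}
Since $\sC$ is positive definite, this means that it is the Gram matrix of the simple
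roots of a union of diagrams $A_n$, $B_n$, $C_n$, $D_n$, $E_6$, $E_7$, $E_8$, $F_4$
and $G_2$.

\begin{theorem}
Let $\sA=0$, and let $b$ be continuous on $[0,\infty)^N$ with $b_i(0)>0$ for all $i$.
Let $p$ be the density of a stationary solution of Eq.~(\ref{eq:model}) in
$(0,\infty)^N$. If $p$ is D-finite or exp-log on some cube $(0,\delta)^N$, then $\sC$
is of Dynkin type.
\end{theorem}

\begin{theorem}
For the uncoupled model with $\sA=0$ and all $h_i>0$, the density $p$ is D-finite if
and only if $\sC$ is of Dynkin type.
\end{theorem}

\begin{theorem}
For the uncoupled model with $\sA$ positive definite and $C_{ii}=\alpha^2$ for all
$i$, the density $p$ is D-finite if and only if $\sA$ is diagonal and every pair
$i\ne j$ satisfies
\[
C_{ij}=0\qquad\mbox{or}\qquad C_{ij}=-\alpha^2/2,\ \ h_i=h_j=0 .
\]
\end{theorem}

The ``if'' part of Theorem 2 is in substance due to Ref.~\cite{BO}. For the model of
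Eq.~(\ref{eq:has}), the value $c_M=-1/2$ gives a positive definite $\sC$ only when
$N=2$. The theorems therefore have the following consequence.

\begin{corollary}
In Eq.~(\ref{eq:has}), let $\alpha,\lambda,I>0$ and $-1/(N-1)<c_M,c_A<1$.

{\rm(a)} For $w=0$, the density is D-finite if and only if either $c_M=\beta c_A=0$,
or $N=2$, $c_M=-1/2$ and $\beta=0$.

{\rm(b)} For $\beta=0$ and any $w$, a stationary density on $(0,\infty)^N$ is neither
D-finite nor exp-log, unless $c_M=0$ or $(N,c_M)=(2,-1/2)$.
\end{corollary}

\subsection{Eikonal equation}

In this subsection $\sC$ and $\sA$ are real positive definite $2\times2$ matrices.
We study
\begin{equation}
\sum_{i,j}C_{ij}(\theta_iS)(\theta_jS)=\sum_{i,j}A_{ij}k_ik_j,\qquad
S=k_1f(z),\quad z=k_2/k_1 .
\label{eq:eik}
\end{equation}
A linear function $S=\sigma_1k_1+\sigma_2k_2$ is a solution exactly when
\begin{equation}
C_{ij}\sigma_i\sigma_j=A_{ij}\qquad(i,j=1,2).
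\label{eq:lin}
\end{equation}
The $\sigma_i$ are then real and nonzero.

\subsubsection{Algebraic solutions}

\begin{lemma}
Suppose that Eq.~(\ref{eq:eik}) has a nonlinear solution with $f$ algebraic over
$\mathbb C(z)$.

{\rm(a)} Both $2C_{12}/C_{11}$ and $2C_{12}/C_{22}$ are negative integers.

{\rm(b)} If $C_{11}=C_{22}$, then $C_{12}=-C_{11}/2$ and $A_{12}=0$. After the scaling
$C_{ii}=A_{ii}=1$, the solution is a branch of $(k_1^{2/3}+k_2^{2/3})^{3/2}$.
\end{lemma}

The product of the two integers in (a) is less than 4, so they satisfy
Eq.~(\ref{eq:dynkin}).

\begin{proof}
We may scale the two matrices and $S$ so that $C_{11}=A_{11}=1$. Put $\gamma=C_{12}$.
Factorizing the quadratic forms, we write Eq.~(\ref{eq:eik}) as
\begin{gather}
\zeta\zeta^*=(1+\tau z)(1+\bar\tau z),\label{eq:fact}\\
\zeta=f+(\omega-1)zf',\qquad \zeta^*=f+(\bar\omega-1)zf' .\nonumber
\end{gather}
The constants $\omega$ and $\tau=\tau_1+i\tau_2$ are not real, and
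${\rm Re}\,\omega=\gamma$, $\tau_1=A_{12}$. Let $f$ have $d$ branches, and let
$\zeta_j,\zeta_j^*$ correspond to the $j$th branch.

{\it Step 1: the product over the branches.}
If $f'$ had a pole at a finite $z\ne0$, it would dominate $f$, and both $\zeta$ and
$\zeta^*$ would have poles. Equation (\ref{eq:fact}) forbids this, so $f$ and $f'$ are
finite there. If $f\sim f_0z^\nu$ at $z=0$, then
$\zeta\zeta^*\sim f_0^2|1+(\omega-1)\nu|^2z^{2\nu}$. The coefficient is nonzero because
$\nu$ is real. Hence $\nu=0$ and $f_0=\pm1$. Exchanging the two variables, we find
$f\sim f_\infty z$ at infinity with $f_\infty\ne0$, so that
$\zeta\sim f_\infty\omega z$ and $\zeta^*\sim f_\infty\bar\omega z$.

The products of the $\zeta_j$ and of the $\zeta_j^*$ are thus polynomials of degree
$d$. By Eq.~(\ref{eq:fact}),
\begin{equation}
\prod_j\zeta_j=\pm(1+\tau z)^{d_1}(1+\bar\tau z)^{d_2},\qquad
\prod_j\zeta_j^*=\pm(1+\tau z)^{d_2}(1+\bar\tau z)^{d_1},
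\label{eq:norm}
\end{equation}
with equal signs and $d_1+d_2=d$. Put $\eta=(d_1-d_2)/d$.

If $\eta=1$, no $\zeta_j^*$ vanishes at $z=-1/\tau$. The algebraic function
$\zeta/(1+\tau z)=(1+\bar\tau z)/\zeta^*$ then has no pole, even at infinity, and is
constant. This makes $\zeta$, $\zeta^*$ and $f$ linear. The same holds for $\eta=-1$.
Therefore $|\eta|<1$.

{\it Step 2: the expansion at $z=0$.}
Each branch is a Puiseux series $\pm(1+\sum_{\nu>0}c_\nu z^\nu)$. In the coefficient of
$z^\nu$ in $\zeta\zeta^*$, the unknown $c_\nu$ appears as
\begin{equation}
2[1-(1-\gamma)\nu]\,c_\nu ,
\label{eq:ind}
\end{equation}
and all other terms are products of earlier coefficients.

If $\gamma\ge0$, the bracket is nonzero for $0<\nu<1$, so no such exponent occurs. Then
$\partial S/\partial k_2=f'$ and $\partial S/\partial k_1=f-zf'$ are finite at $z=0$, and
by symmetry at infinity. Having no poles, they are constant, and $S$ is linear.
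Hence $\gamma<0$.

The bracket now vanishes only at $\rho=1/(1-\gamma)\in(0,1)$, and a branch is determined
by its sign and by $c_\rho$. It therefore equals $\pm\Phi(z,c_\rho z^\rho)$. Here
$\Phi(z,z')=1+z'+\cdots$ is the formal double power series which solves
Eq.~(\ref{eq:fact}) with $z\,d/dz$ replaced by $z\partial_z+\rho z'\partial_{z'}$. This
series exists because $m+l\rho=\rho$ has only the solution $(m,l)=(0,1)$ in
nonnegative integers.

Let $\ell$ be the numerator of $\rho$ in lowest terms. If $\rho$ is irrational, then
$c_\rho=0$, and we put $\ell=\infty$. An exponent $m+l\rho$ with $l\ge1$ can be an integer
only if it is at least $\ell$. Hence, for integers $m<\ell$, the coefficient of $z^m$ in
$\ln(\pm\zeta_j)$ is the same on all branches. It may be computed from the real series
$\Phi(z,0)=1+a_1z+a_2z^2+\cdots$, for which
\[
\ln\zeta=\omega a_1z+\left[(2\omega-1)a_2-\tfrac12\omega^2a_1^2\right]z^2+\cdots .
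\]
Comparison with the logarithm of Eq.~(\ref{eq:norm}) gives
\begin{align}
\omega a_1&=\tau_1+i\eta\tau_2 &&\mbox{if }\ell\ge2,\label{eq:o1}\\
(2\omega-1)a_2-\tfrac12\omega^2a_1^2&=-\tfrac12(\tau_1^2-\tau_2^2+2i\eta\tau_1\tau_2)
&&\mbox{if }\ell\ge3.\label{eq:o2}
\end{align}
For $\ell\ge3$ the two equations yield
\[
(2\omega-1)a_2=\tfrac12\tau_2^2(1-\eta^2)>0 .
\]
This is impossible, since $a_2$ is real and $\omega$ is not. Thus $\ell\le2$, which says
that $2\gamma=2-2/\rho$ is an integer. Exchanging the variables completes (a).

{\it Step 3: equal intensities.}
If $C_{22}=1$, then $\gamma=-1/2$ and $\ell=2$, and we may take $\omega=e^{2\pi i/3}$.
Equation (\ref{eq:o1}) gives $\eta\tau_2=-\sqrt3\,\tau_1$. The ratio of the two products in
Eq.~(\ref{eq:norm}) gives $(\tau/\bar\tau)^{d_1-d_2}=(\omega/\bar\omega)^d$ at infinity.
If $\eta\ne0$, then $\tau/\bar\tau$ is a root of unity, so
\[
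2\,{\rm Re}(\tau/\bar\tau)=2(\eta^2-3)/(\eta^2+3)
\]
is an algebraic integer. But it is rational and lies strictly between $-2$ and $-1$.
Hence $\eta=0$ and $A_{12}=\tau_1=0$.

Scale $k_2$ so that the right side of Eq.~(\ref{eq:eik}) is $V=k_1^2+k_2^2$. Put
$\partial=\theta_1+\omega\theta_2$ and $\partial^*=\theta_1+\bar\omega\theta_2$. Then
$Z=k_1\zeta=\partial S$ satisfies $\partial^*Z=\partial(V/Z)$. By Step 1, the average $m_n$
of $Z^n$ over the branches is a homogeneous polynomial of degree $n$ in $k$. We multiply the
last equation by $Z^{n+1}$ and average, using Eq.~(\ref{eq:norm}) with $d_1=d_2$ when $n=0$:
\[
\partial^*m_2=\partial V,\qquad
\frac{\partial^*m_{n+2}}{n+2}=m_n\,\partial V-\frac{V\,\partial m_n}{n}\quad(n\ge1).
\]
The operator $\partial^*$ multiplies every nonconstant monomial by a nonzero number. The even
moments $m_n$, and hence the set of branches of $Z^2$, are therefore the same for all
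nonlinear algebraic solutions. Finally, $Z$ and $V/Z$ determine $S$, and substitution shows
that $(k_1^{2/3}+k_2^{2/3})^{3/2}$ is a solution. Its set of branches is invariant under a
change of sign, which proves (b).
\end{proof}

\subsubsection{Exp-log solutions}

The next proof combines the differential forms of Ax \cite{Ax} with the integrating factor of
Prelle and Singer \cite{PS}; see Ref.~\cite{JK} for related results.

\begin{lemma}
Let $\sA$ be the unit matrix. If Eq.~(\ref{eq:eik}) has a solution with $f$ exp-log on an
interval of positive $z$, then it has a solution with $f$ algebraic.
\end{lemma}

\begin{proof}
On a subinterval put $y=zf'/f$ and $t=z^2/(1+z^2)$, and let
$q(y)=C_{11}(1-y)^2+2C_{12}y(1-y)+C_{22}y^2$. Equation (\ref{eq:eik}) reads $f^2q(y)=1+z^2$.
Its logarithmic derivative is the Abel equation
\begin{equation}
t(1-t)\,q'(y)\,\frac{dy}{dt}=(t-y)\,q(y).
\label{eq:abel}
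\end{equation}
Conversely, if $y$ solves Eq.~(\ref{eq:abel}) with $q(y)\not\equiv0$, then
$f=[(1+z^2)/q(y)]^{1/2}$ satisfies $zf'/f=y$ and solves Eq.~(\ref{eq:eik}). It suffices to find
such a $y$ which is algebraic. We may assume that the given $y$ is transcendental.

Take $y_1=y,y_2,\dots,y_n$ from (E2), and let
$\mathcal K=\mathbb C(t,y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})$. This field is closed under $d/dt$.
The derivation $X=t(1-t)q'(y)\,d/dt$ has $\mathbb C$ as its field of constants, and it acts on
$\mathbb C(t,y)$ as
\[
X=t(1-t)q'(y)\,\partial_t+(t-y)q(y)\,\partial_y .
\]
Among the K\"ahler differentials of $\mathcal K$ over $\mathbb C$, the forms
$\varpi_j=dy_j-e^{-y_j}d(e^{y_j})$ are closed and vanish on $X$. Differentiating the equations of
(E2) and inverting the Jacobian, we see that $dt$ and the $\varpi_j$ span all differentials.
The contraction $\varpi=\iota_X(dt\wedge dy)$ is nonzero and vanishes on $X$. Hence
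$\varpi=\sum g_j\varpi_j$, where $g_j\in\mathcal K$ and the sum is over a linearly independent
subfamily.

The Lie derivative along $X$ annihilates each $\varpi_j$ and multiplies $\varpi$ by ${\rm div}X$.
Thus $Xg_j=({\rm div}X)g_j$. The $g_j$ are therefore constant multiples of one $g\ne0$, and
$\varpi/g$ is closed. From $dg\wedge\varpi=g\,d\varpi$ we get $dg\wedge dt\wedge dy=0$, so $g$ is
algebraic over $\mathbb C(t,y)$. Its norm $G\in\mathbb C(t,y)$ satisfies $XG/G=m\,{\rm div}X$ for
an integer $m\ge1$.

Since $XG/G$ is a polynomial, every irreducible factor $F$ of the numerator or denominator of $G$
divides $XF$. Moreover, ${\rm div}X$ is a linear combination of the polynomials $XF/F$. Let $y_*$
be the real zero of $q'$. If $F$ is $t$, $1-t$ or a factor of $q(y)$, then $XF/F$ vanishes at
$t=y=y_*$. At that point, however, ${\rm div}X=-q(y_*)\ne0$. So there is a factor $F$ not on this
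list. It depends on $y$, because $t-t_0$ divides $Xt$ only for $t_0=0,1$. The equation $F=0$ defines
the required algebraic solution.
\end{proof}

\subsection{Multiplicative noise only}

We prove Theorem 1 by studying negative moments of high order. Put $h_i=b_i(0)$. Decrease $\delta$
so that $\delta<1$ and $0<b_-\le b_i\le b_+$ on $[0,4\delta]^N$, and let $U=(0,\delta)^N$.

In the variables $\ln x_i$, the process has the constant covariance $\sC$ and the drift $b_i/x_i$.
Its density is therefore continuous and strictly positive. It obeys Harnack's inequality, with a
uniform constant on balls whose radius times the size of the nearby drift is bounded \cite{BKRS}.

\subsubsection{Probability of small values}

We first show that, for small $\epsilon$,
\begin{equation}
{\rm Prob}\{x\in U,\ \min_ix_i<\epsilon\}\le Ke^{-c/\epsilon},\qquad
{\rm Prob}\{\max_ix_i<\epsilon\}\ge e^{-K/\epsilon}.
\label{eq:small}
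\end{equation}
Both bounds follow from
\begin{equation}
x_i(T)=e^{B_i(T)-B_i(t)}x_i(t)+\int_t^Te^{B_i(T)-B_i(t')}\,b_i(x(t'))\,dt' .
\label{eq:voc}
\end{equation}

Suppose that $x(T)\in U$ and $|B_i(T)-B_i(t)|\le\ln2$ for all $i$ and $0\le t\le T$. Follow the path
backward from $T$. While it stays in $[0,4\delta]^N$, Eq.~(\ref{eq:voc}) gives
$x_i(t)\le2x_i(T)<2\delta$. So it never leaves that cube, and $x_i(T)\ge b_-T/2$. The condition on
$B$ fails with probability at most $Ke^{-c/T}$. This proves the first bound.

For the second, fix $T<\delta/(2b_+)$ and put $g(t)=2\ln[(\epsilon+T-t)/(\epsilon+T)]$. Then
$\int_0^T\dot g^2dt\le4/\epsilon$. By the Cameron--Martin formula, the event that $x(0)\in U$ and
$|B_i-g|\le\ln2$ on $[0,T]$ for all $i$ has probability at least $e^{-K/\epsilon}$. Since $g$
decreases, Eq.~(\ref{eq:voc}) gives $x_i(t)\le2\delta+4b_+T<4\delta$ throughout $[0,T]$ on this event.
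It then gives $x_i(T)\le2\delta\epsilon^2/T^2+4b_+\epsilon$. Rescaling $\epsilon$ proves the second bound.

\subsubsection{Negative moments}

For $s\in(0,\infty)^N$ and real $n\ge1$, we define
\[
M(s)=\int_Ux^{-s}p(x)\,dx,\qquad \Psi_n(s)=\frac1n\ln M(ns)-|s|\ln n,
\]
where $x^{-s}=\prod_ix_i^{-s_i}$. In this subsection $|s|$ is the sum of the components, taken with
their signs. By Eq.~(\ref{eq:small}),
\[
-K\le\Psi_n(s)\le|s|\ln(K|s|)+K/n
\]
for large $n$. Each $\Psi_n$ is convex by H\"older's inequality. Along a subsequence, $\Psi_n$ thus
converges locally uniformly to a convex function $\Psi$, which is bounded on bounded sets.

Let $\Psi$ be differentiable at $s$, and put $v_i=\exp(\partial\Psi/\partial s_i)$. By convexity,
$n[\Psi_n(s+m/n)-\Psi_n(s)]\to m\cdot\nabla\Psi(s)$ for each $m\in\mathbb Z^N$. In other words,
\begin{equation}
\frac{M(ns+m)}{n^{|m|}M(ns)}\to\prod_iv_i^{m_i}.
\label{eq:ratio}
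\end{equation}
The integrals concentrate at the origin. Indeed, for any $s$ and fixed $\epsilon>0$,
Eq.~(\ref{eq:small}) gives
\begin{equation}
\int_{U\cap\{x_j\ge\epsilon\}}x^{-ns-m}p\,dx\le n^{n(|s|-s_j)}e^{O(n)}
\le n^{-ns_j}e^{O(n)}M(ns).
\label{eq:loc}
\end{equation}

Let $\chi$ be smooth, equal to 1 near the origin, and supported in $[0,\delta)^N$. We may use
$\chi x^{-ns}$ as a test function. To justify this, insert cutoffs in $\ln x_i$ with uniformly bounded
derivatives, and remove them by dominated convergence, all negative moments on $U$ being finite.
Terms in which $\chi$ is differentiated are negligible by Eq.~(\ref{eq:loc}).

The generator is $\mathcal L=\frac12\sum C_{ij}\theta_i\theta_j+\sum(b_i/x_i)\theta_i$. We divide
$\langle\mathcal L(\chi x^{-ns})\rangle=0$ by $n^2M(ns)$. Equations (\ref{eq:ratio}) and
(\ref{eq:loc}) and the continuity of $b$ at the origin give
\begin{equation}
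\sum_{i,j}C_{ij}s_is_j=2\sum_ih_is_iv_i .
\label{eq:hj}
\end{equation}

\subsubsection{Consequences of a closed form}

Suppose that $p$ is D-finite. By (D1) it is annihilated by a nonzero operator
$\sum_lp_l(\theta)\,x_i^l$, where the $p_l$ are polynomials. Integration against $\chi x^{-ns}$ shows that
\[
\sum_lp_l(ns-{\bf1})\,M(ns-l{\bf e}_i)=O\big(n^{-cn}M(ns)\big),
\]
where ${\bf 1}=(1,\dots,1)$ and ${\bf e}_i$ is a unit vector. Let $\mu=\max_l(\deg p_l-l)$, and let
$\tilde p_l$ be the homogeneous part of $p_l$ of degree $\mu+l$. Division by $n^\mu M(ns)$ gives
$\sum_l\tilde p_l(s)v_i^{-l}=0$ in the limit. Hence there are nonzero homogeneous polynomials $R_i$
such that
\begin{equation}
R_i(s,v_i)=0
\label{eq:alg}
\end{equation}
wherever $\Psi$ is differentiable.

Suppose instead that $p$ is exp-log. Let $M^*(s)$ be the supremum of $x^{-s}p(x)$ on $(0,\delta/2)^N$.
For large $n$,
\begin{equation}
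\tfrac12M(ns)\le M^*(ns)\le Kn^NM\big(ns+(N+1){\bf1}\big).
\label{eq:sup}
\end{equation}
The first inequality follows from Eq.~(\ref{eq:loc}). For the second, take the ball of radius
$n^{-1}\min_ix_i$ about $\ln x$. By Harnack's inequality, $x^{-ns}p(x)$ is at most a constant times its
average on this ball, and we use $\min_ix_i\ge\prod_ix_i$.

The $\Psi_n$ are locally uniformly Lipschitz, so Eq.~(\ref{eq:sup}) gives
$\Psi_n(s)=n^{-1}\ln M^*(ns)-|s|\ln n+o(1)$. The function $M^*$ is exp-log. By (E1), $\Psi_n$ converges
as $n\to\infty$ through all real values, and $\Psi$ is exp-log. The identity
$\Psi_n(ts)=t\Psi_{nt}(s)+t|s|\ln t$ then yields
\begin{equation}
\Psi(ts)=t\Psi(s)+t|s|\ln t .
\label{eq:hom}
\end{equation}

\subsubsection{Reduction to a pair of units}

Fix a pair, say $(1,2)$, and a positive vector $s'\in\mathbb R^{N-2}$. By convexity and boundedness, the
convex function $\bar\Psi(s_1,s_2)=\lim_{t\downarrow0}\Psi(s_1,s_2,ts')$ exists. Let it be differentiable
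at $(s_1,s_2)$. At $(s_1,s_2,ts')$ choose a subgradient $(\ln v_j)$ of $\Psi$ which is a limit of
gradients. It satisfies Eq.~(\ref{eq:hj}), and also Eq.~(\ref{eq:alg}) in the D-finite case.

As $t\downarrow0$, its first two components tend to $\nabla\bar\Psi$. The others are bounded above, since
$\ln v_j\le\Psi(s+{\bf e}_j)-\Psi(s)$. Thus $\bar\Psi$ satisfies Eq.~(\ref{eq:hj}) with $N=2$. In the
exp-log case it is exp-log and satisfies Eq.~(\ref{eq:hom}). In the D-finite case we choose $s'$ so that
$R_1$ and $R_2$ do not vanish identically at $s=(s_1,s_2,ts')$. Their lowest coefficients in $t$ give
relations of the form (\ref{eq:alg}) for $\bar\Psi$. We may therefore assume $N=2$.

In both cases there is an open set on which $\Psi$ is $C^2$ and $v$ is homogeneous of degree one. In the
exp-log case this follows from (E1) and Eq.~(\ref{eq:hom}). In the D-finite case, take a point of
differentiability near which the distinct roots of each $R_i$ are separated analytic functions. The gradient
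of a convex function is continuous on the set where it exists. Hence $v_i$ equals a single root almost
everywhere nearby. So $\Psi$ is analytic there, and $v_i$ is algebraic and homogeneous.

On this open set put $k_i=(2h_is_iv_i)^{1/2}$. The matrix
\[
\frac{\partial\ln k_i}{\partial s_j}
=\frac12\left(\frac{\delta_{ij}}{s_i}+\frac{\partial^2\Psi}{\partial s_i\partial s_j}\right)
\]
is symmetric and positive definite. Thus $s$ is locally a function of $k$, homogeneous of degree one, with
$\theta_is_j=\theta_js_i$. By Euler's identity, $S=s_1+s_2$ satisfies $\theta_iS=s_i$. Equation (\ref{eq:hj})
becomes Eq.~(\ref{eq:eik}) with the unit matrix on the right side, and $S$ is algebraic or exp-log.

By Lemma 2 an algebraic solution exists in either case. If it is linear, Eq.~(\ref{eq:lin}) gives $C_{12}=0$.
Otherwise Lemma 1(a) applies. This proves Theorem 1 and the ``only if'' part of Theorem 2. The ``if'' part is
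proved in Appendix A. \qed

\subsection{Additive and multiplicative noise}

We turn to Theorem 3. The characteristic function $\varphi(k)=\langle e^{ik\cdot x}\rangle$ satisfies
$P\varphi=0$, where
\begin{equation}
P=\frac12\sum_{j,l}C_{jl}\theta_j\theta_l-\lambda\cdot\theta+i\,h\cdot k-\frac12\,k\cdot\sA k .
\label{eq:P}
\end{equation}
In the variables $\ln|k_j|$ this operator is uniformly elliptic. Hence $\varphi$ is analytic in each open
orthant, and interior estimates bound each $\theta$-derivative of $\varphi$ uniformly for bounded $k$.

Suppose that $p$ is D-finite. By (D1) and the Fourier transform, $\varphi$ satisfies a nonzero ODE with
polynomial coefficients in each of $k_1$ and $k_2$. We put $k=(k_1,k_2,tk')$ with a generic $k'$, cancel the
common power of $t$ in the coefficients, and let $t\to0$. The derivatives converge, by the continuity of
$\varphi$ and the bounds just mentioned. So the characteristic function of $(x_1,x_2)$ also satisfies two such
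ODEs, and we may assume $N=2$.

\subsubsection{Solutions at infinity}

The two ODEs and $P$ generate a left ideal of finite codimension $d\ge1$ in the ring of differential operators
with rational coefficients. Let $1,L_2,\dots,L_d$ be a basis of the quotient. The functions $\psi$ annihilated by
the ideal correspond to the solutions $Y=(\psi,L_2\psi,\dots,L_d\psi)$ of an integrable first-order system. We put
$k=(r,rz)$ and use the Turrittin--Levelt theorem with a parameter, together with its asymptotic counterpart
\cite{LE,Sib,Sab}.
\begin{itemize}
\item[(T)] There are a finite set $\mathcal Z\subset\mathbb C$ and an integer $m\ge1$ such that, near any
$z_1\notin\mathcal Z$, the system has a formal fundamental matrix $\hat T(r,z)\,r^\Lambda e^{Q(r,z)}$ at $r=\infty$.
The matrix $Q$ is diagonal. Its entries $Q_j$ are polynomials in $r^{1/m}$ without constant term, with coefficients
algebraic in $z$. The matrix $\Lambda$ is constant and commutes with $Q$. Both $\hat T$ and $\hat T^{-1}$ are
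Laurent series in $r^{-1/m}$ with holomorphic coefficients. The $Q_j$, and the eigenvalues of $\Lambda$ on each
block of equal $Q_j$ taken modulo $\mathbb Z/m$, are unique, and so they persist under analytic continuation in
$z$. For each direction $\arg r$ there is a true fundamental matrix $Tr^\Lambda e^Q$, with $T$ asymptotic to
$\hat T$ in that direction, uniformly for $z$ near $z_1$.
\end{itemize}

An eigenvector of $\Lambda$ in a block gives a formal solution
\begin{equation}
\psi=e^{Q_j}r^\kappa\big[a(z)+O(r^{-1/m})\big],\qquad a\not\equiv0,
\label{eq:formal}
\end{equation}
of $P\psi=0$, where $\kappa$ is the eigenvalue modulo $\mathbb Z/m$. Let $S=r^\nu f(z)$ be the leading term of $Q_j$.
If $Q_j=0$ or $\nu<1$, nothing cancels the term $k\cdot\sA k$ in Eq.~(\ref{eq:P}). If $\nu>1$, then
$\sum C_{jl}(\theta_jS)(\theta_lS)=0$. This makes $f$ a multiple of $z^{\nu/(1-\omega)}$ or
$z^{\nu/(1-\bar\omega)}$, with $\omega$ as in Eq.~(\ref{eq:fact}), and neither is algebraic. Hence $\nu=1$, and
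every leading term is an algebraic solution of Eq.~(\ref{eq:eik}).

\subsubsection{Exclusion of linear exponents}

Assume that $C_{12}$ and $A_{12}$ are not both zero. We claim that some leading term is nonlinear. Otherwise
Eq.~(\ref{eq:lin}) forces $C_{12}\ne0$ and fixes the product $\sigma_1\sigma_2$. All leading terms are then $\pm S_0$
for one real linear form $S_0$, which vanishes on a real ray $z=z_*\ne0$. By (T), on a real ray $z\notin\mathcal Z$
every nonzero solution satisfies
\begin{equation}
|Y(r,z)|\ge\exp\{-[\,|S_0(1,z)|+o(1)]\,r\}\qquad(r\to+\infty).
\label{eq:low}
\end{equation}

On the other hand, Eq.~(\ref{eq:perp}) shows that, given $B$, the variable $k\cdot x$ is Gaussian with variance at
least $ck_1^2J$, where $J=\int_0^\infty e^{2B_1(t)-2\lambda_1t}dt$. Since $1/J$ has a gamma distribution \cite{Duf},
\[
|\varphi(k)|\le\langle e^{-ck_1^2J/2}\rangle\le Ke^{-c'|k_1|},
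\]
with $c'>0$ independent of $z$. Interior estimates on balls of radius $1/r$ in the variables $\ln|k_j|$ give the same
bound for the derivatives along a ray, up to powers of $r$. For $z$ close to $z_*$, Eq.~(\ref{eq:low}) then forces
$\varphi(r,rz)=0$ for large $r$. By analyticity this holds for all $r>0$, which contradicts $\varphi(0)=1$.

The claim and Lemma 1(b) give $C_{12}=-\alpha^2/2$ and $A_{12}=0$. In Appendix B we show that $h_1=h_2=0$ in this
case. The converse is proved in Appendix A, and this completes the proof of Theorem 3. \qed

\section{Discussion}

\subsection{A comparison with related studies}

The closest results are those of Baudoin and O'Connell \cite{BO} and Chhaibi \cite{Chh}, who assume a root system and
derive exact formulas. Theorem 2 shows that, among nonsingular covariances, they have reached all the D-finite cases.
No special choice of the relaxation rates adds another. By Theorem 1, neither does any continuous nonlinearity or
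coupling which keeps the drift positive at the origin.

Both assumptions on the drift in Theorem 1 are needed. For every $\sC$, the drift
$b_i=\frac12x_i\sum_jC_{ij}(1-x_j)$ has the stationary density $\prod_ie^{-x_i}$, but it vanishes at the origin. The drift
$b_i=\frac12x_i\sum_jC_{ij}(x_j^{-1}-1)$ has the density $\prod_ix_i^{-2}e^{-1/x_i}$, but it is singular at the origin
unless $\sC$ is diagonal. The product-form models of O'Connell and Ortmann \cite{OO} with an exponential potential are of
the latter kind.

For reflected Brownian motion in a wedge, Dieker and Moriarty \cite{DM} characterized the stationary densities which are
sums of exponentials. Bousquet-M\'elou {\it et al.} \cite{BM} determined when the Laplace transform is rational,
algebraic, D-finite or differentially algebraic. These works are the model for the question asked here. They concern
two dimensions and hard walls, whereas Eq.~(\ref{eq:model}) in logarithmic variables has soft walls and any dimension.

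The condition (\ref{eq:dynkin}) also appears in the classification of integrable systems with exponential interactions by
Kozlov and Treshchev \cite{KT}; for quantum systems see Ref.~\cite{Osh}. Those results concern a full set of conserved
quantities. We assume only that one particular function has a closed form, and special solutions can exist without a root
system. For example, if $\sA=\sC$, $h=0$ and $\lambda_i=C_{ii}/2$, then $e^{-k_1-k_2}$ is annihilated by the operator
(\ref{eq:P}) for every value of $C_{12}$. This is why Sec.~2.6.2 must use the decay of the actual characteristic function.

\subsection{Application to neuronal ensembles}

When $x_i$ is a firing rate and $\sA=0$, the condition $b_i(0)>0$ says that every neuron is driven when the ensemble is
silent. Equation (\ref{eq:dynkin}) allows only the correlation coefficients $0$, $-1/2$, $-1/\sqrt2$ and $-\sqrt3/2$. Weak
positive correlations, of the kind reported between cortical neurons \cite{Zoh}, are not among them. The Gaussian and
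maximum-entropy forms of Refs.~\cite{AD,Has2} are D-finite and exp-log where they are positive. For such an ensemble, no
refinement of them within either class can be exact.

The single correlated case in part (a) of the Corollary is the diagram $A_2$ (cf.\ Refs.~\cite{BO,Chh}). With
$\nu=2\lambda/\alpha^2$ and $h=H(I)$, its stationary law is that of
\[
(x_1,x_2)=\frac{2h}{\alpha^2}\left(\frac1{\Gamma_1\,\xi},\ \frac1{\Gamma_2\,(1-\xi)}\right).
\]
Here $\Gamma_1,\Gamma_2$ are gamma variables of shape $2\nu$, $\xi$ is a beta variable with parameters $(\nu,\nu)$, and the
three are independent. Substitution shows that $m(s)=\langle x^{-s}\rangle$ obeys
$(\frac12s\cdot\sC s+\lambda s_1+\lambda s_2)\,m(s)=h\sum_is_i\,m(s+{\bf e}_i)$, which is the Mellin transform of the
stationary Fokker--Planck equation.

\section{Conclusion}

For the Langevin model with a nonsingular covariance of the multiplicative noise, we have obtained the following results:
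(i) without additive noise, and for any continuous drift positive at the origin, a D-finite or exp-log stationary density
requires a covariance of Dynkin type;
(ii) for uncoupled linear units with positive inputs and no additive noise, this condition is equivalent to D-finiteness;
and (iii) for uncoupled linear units with nondegenerate additive noise and equal multiplicative intensities, the D-finite
cases are the unions of diagrams $A_n$, $D_n$ and $E_n$, with uncorrelated additive noise and no input to the correlated units.

We have not treated coupled units with additive noise, nor decided which couplings give a closed form when $\sC$ is of Dynkin
type. Whether the density can be differentially algebraic outside the Dynkin cases also remains open.

\appendix
\section*{Appendix A: The D-finite cases}
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

We prove the ``if'' parts of Theorems 2 and 3, following the connection with the quantum Toda lattice found in
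Ref.~\cite{BO}. Let $\sC$ be of Dynkin type. By Kostant's theorem \cite{Kos,GW}, there are operators $E_1,\dots,E_N$,
polynomial in $u_i$ and $\theta_i=u_i\partial/\partial u_i$, which commute with
$\frac12\sum C_{ij}\theta_i\theta_j-\sum u_i$. Their principal parts are the basic invariants of the Weyl group evaluated at
$\theta$, and these polynomials have no common zero except the origin. After conjugation by the monomial with exponent
$\sC^{-1}\lambda$, the $E_j$ commute with
\[
P_0=\tfrac12\sum C_{ij}\theta_i\theta_j-\lambda\cdot\theta-\sum u_i .
\]

Put $J_i=\int_0^\infty e^{B_i(t)-\lambda_it}dt$ and $\phi(u)=\langle e^{-u\cdot J}\rangle$. By the Feynman--Kac formula,
$\phi$ is the only bounded solution of $P_0\phi=0$ in the positive orthant which tends to 1 at $u=0$
\cite[Prop.~2.2]{BO}. Each $J_i$ has all negative moments. Hence every $u^a\theta^{a'}\phi$ is bounded and continuous on
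the closed orthant. By uniqueness, $E_j\phi=\epsilon_j\phi$ with constants $\epsilon_j$.

The principal symbols of these $N$ equations vanish simultaneously only where $u_i\xi_i=0$ for all $i$, with $\xi$ the dual
variable. This set has dimension $N$. By (D2), the density of $J$, and hence that of $(h_iJ_i)$, is D-finite. This completes
Theorem 2.

Under the conditions of Theorem 3, a unit with $h_i\ne0$ is independent of all the others. Its density satisfies a first-order
ODE with polynomial coefficients. We may remove these units and assume $h=0$. By Eq.~(\ref{eq:perp}), $\varphi(k)$ is then the
function $\phi$ for the parameters $(4\sC,2\lambda)$, evaluated at $u_i=A_{ii}k_i^2/2$. The equations $E_j\phi=\epsilon_j\phi$
become a system in $k_i$ and $\theta_i$, which is holonomic for the same reason. Since all $\theta$-derivatives of $\varphi$ are
continuous across the coordinate hyperplanes, the system holds on $\mathbb R^N$ in the sense of distributions. By (D2), $p$ is
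D-finite. \qed

\section*{Appendix B: Vanishing of the inputs}
\renewcommand{\theequation}{B\arabic{equation}}
\setcounter{equation}{0}

We continue the argument of Sec.~2.6, with $C_{12}=-\alpha^2/2$ and $A_{12}=0$. We scale $P$ and $k$ so that $C_{ii}=A_{ii}=1$,
which multiplies the $h_i$ by positive constants. Equation (\ref{eq:lin}) has no solution now. By Lemma 1(b), every leading term in
(T) is one of the six branches of
\[
S=r(1+t)^{3/2},\qquad t=z^{2/3}.
\]
These branches are analytic continuations of one another, so all of them occur. We shall compute the exponent $\kappa$ of
Eq.~(\ref{eq:formal}) at four points of this curve and compare the results.

{\it Step 1: every solution $\psi$ of the system is entire in $(\ln k_1,\ln k_2)$.}
This is a form of Zerner's argument \cite{Zer}. In these variables the characteristic curves of $P$ are lines of nonreal slope, and no
such line maps into an algebraic curve in $k$. Outside a discrete set, the singular curve of the system is therefore smooth and
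noncharacteristic. Near such a point choose coordinates $(y',y'')$ in which the curve is $y'=0$. A solution continues along the disc
$y'=\epsilon$, $|y''|<c$, which contains no singular point. The linear Cauchy--Kovalevskaya theorem for $P$ extends it to a
neighborhood whose size depends neither on the data nor on $\epsilon$. For small $\epsilon$ this neighborhood contains the given
point. The complement of the discrete set in $\mathbb C^2$ is simply connected, and the set itself is removable by Hartogs' theorem.

{\it Step 2: the fastest decaying solutions.}
Fix $z_0=\pm1$ and $\sigma=\pm1$. Take the branch with $t(z_0)=1$ and $S=2\sqrt2\,\sigma r$ at $z_0$. There the other branches are $-S$
and four values of modulus $|r|$. Let $r$ tend to infinity along the real direction $\sigma r<0$. Choose a small closed disc $\Delta$ about
$z_0$ which meets $\mathcal Z$ at most in $z_0$. We take it so small that ${\rm Re}\,S<-\frac52|r|$ on $\Delta$, while the other branches have
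real part greater than $-\frac32|r|$.

For $z\in\Delta\setminus\{z_0\}$, let $\mathcal W$ be the space of solutions with $Y(r,z)=O(e^{-2|r|})$. By (T), it is spanned by the columns
whose $Q_j$ has the leading term $S$. It is thus locally constant in $z$, and hence independent of $z$. By Step 1, each $\psi\in\mathcal W$ is
holomorphic in $z$ throughout $\Delta$.

We shall need the operator
\[
X=\sum_{j,l}C_{jl}(\theta_jS)\,\theta_l
=\frac S{1+t}\left[\Big(1-\frac t2\Big)r\partial_r+t(t-1)\partial_t\right].
\]
If $g$ is a Puiseux series whose leading term is a multiple of $(t-1)^\mu$, then
\begin{equation}
\lim_{t\to1}\frac{X(r^\kappa g)}{S\,r^\kappa g}=\frac{\kappa+2\mu}4 .
\label{eq:saddle}
\end{equation}

{\it Step 3: each $Q_j$ with leading term $S$ equals $S$.}
Otherwise let $\nu\in(0,1)$ be the largest degree in $r$ of the differences $Q_j-S$, and let $g(z)r^\nu\ne0$ be a term of that degree. On the
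boundary of $\Delta$, (T) gives $\psi e^{-S}=O(e^{K|r|^\nu})$ for $\psi\in\mathcal W$, with $K$ independent of $\psi$. By the maximum principle this
holds on all of $\Delta$.

Apply this bound to solutions with the expansion (\ref{eq:formal}), at points where $a(z)\ne0$. We obtain ${\rm Re}[g(z)r^\nu]\le K|r|^\nu$ for every
continuation of $g$ in the punctured disc. The Puiseux series of $g$ at $z_0$ therefore has a leading exponent $\mu\ge0$. But the terms of relative order
$r^{1+\nu}$ in $P\psi=0$ give $X(r^\nu g)=0$. By Eq.~(\ref{eq:saddle}) this requires $\nu+2\mu=0$, a contradiction.

{\it Step 4: the exponent.}
Take any eigenvalue of $\Lambda$ on the block $Q_j=S$. Let $\psi\in\mathcal W$ have the corresponding expansion (\ref{eq:formal}) near one boundary point
of $\Delta$. Near every boundary point, $\psi e^{-S}$ has a uniform asymptotic expansion in terms $r^{\kappa'}(\ln r)^l$ with holomorphic coefficients. Such
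expansions are unique. By the identity theorem, $\psi e^{-S}r^{-\kappa}$ converges uniformly on the whole boundary. By the maximum principle, its limit $a(z)$
extends holomorphically to $\Delta$. Let $\mu$ be the order of $a$ at $z_0$.

The terms of relative order $r$ in $P\psi=0$ give
\[
X(r^\kappa a)+\Big(\tfrac12\sum C_{jl}\theta_j\theta_lS-\lambda\cdot\theta S+i\,h\cdot k\Big)r^\kappa a=0 .
\]
The ratios $\theta_jS/S$ and $\theta_j\theta_lS/S$ are rational functions of $t$ with real coefficients, and they are regular at $t=1$. We divide by
$Sr^\kappa a$, let $t\to1$, and take the imaginary part. Equation (\ref{eq:saddle}) gives
\begin{equation}
{\rm Im}\,\kappa=-\sqrt2\,\sigma\,(h_1+z_0h_2).
\label{eq:imk}
\end{equation}

The four choices of $(z_0,\sigma)$ lie on one irreducible curve. By (T), the imaginary parts of the eigenvalues of a block do not change under continuation
along it. Hence the right side of Eq.~(\ref{eq:imk}) is the same for all four choices, and $h_1=h_2=0$. \qed

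\begin{thebibliography}{99}
\bibitem{Has1} H. Hasegawa, {\it Synchrony and variability induced by spatially correlated additive and multiplicative noise in the coupled Langevin model}, arXiv:0807.0642.
\bibitem{AD} L. F. Abbott and P. Dayan, Neural Comput. {\bf 11}, 91 (1999).
\bibitem{Has2} H. Hasegawa, {\it Effects of correlated variability on information entropies in nonextensive systems}, arXiv:0803.1676.
\bibitem{Duf} D. Dufresne, Scand. Actuar. J. {\bf 1990}, 39 (1990).
\bibitem{BO} F. Baudoin and N. O'Connell, Ann. Inst. H. Poincar\'e Probab. Statist. {\bf 47}, 1096 (2011); arXiv:0809.2506.
\bibitem{Chh} R. Chhaibi, Electron. J. Probab. {\bf 20}, no. 108 (2015); arXiv:1404.7029.
\bibitem{Lip} L. Lipshitz, J. Algebra {\bf 113}, 373 (1988).
\bibitem{Bj} J.-E. Bj\"ork, {\it Rings of Differential Operators} (North-Holland, Amsterdam, 1979).
\bibitem{Wil} A. J. Wilkie, J. Amer. Math. Soc. {\bf 9}, 1051 (1996).
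\bibitem{JW} G. O. Jones and A. J. Wilkie, Bull. London Math. Soc. {\bf 40}, 239 (2008).
\bibitem{Ax} J. Ax, Ann. of Math. {\bf 93}, 252 (1971).
\bibitem{PS} M. J. Prelle and M. F. Singer, Trans. Amer. Math. Soc. {\bf 279}, 215 (1983).
\bibitem{JK} R. Jaoui and J. Kirby, {\it Integration in finite terms and exponentially algebraic functions}, arXiv:2510.26248.
\bibitem{BKRS} V. I. Bogachev, N. V. Krylov, M. R\"ockner and S. V. Shaposhnikov, {\it Fokker--Planck--Kolmogorov Equations} (AMS, Providence, 2015), Chap. 1; D. Gilbarg and N. S. Trudinger, {\it Elliptic Partial Differential Equations of Second Order} (Springer, Berlin, 1983), Theorem 8.20.
\bibitem{LE} A. H. M. Levelt and A. van den Essen, {\it Irregular singularities in several variables}, Mem. Amer. Math. Soc. {\bf 40}, no. 270 (1982).
\bibitem{Sib} Y. Sibuya, Funkcial. Ekvac. {\bf 11}, 235 (1968).
\bibitem{Sab} C. Sabbah, {\it \'Equations diff\'erentielles \`a points singuliers irr\'eguliers et ph\'enom\`ene de Stokes en dimension 2}, Ast\'erisque {\bf 263} (2000).
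\bibitem{OO} N. O'Connell and J. Ortmann, {\it Product-form invariant measures for Brownian motion with drift satisfying a skew-symmetry type condition}, arXiv:1201.5586.
\bibitem{DM} A. B. Dieker and J. Moriarty, Electron. Commun. Probab. {\bf 14}, 1 (2009).
\bibitem{BM} M. Bousquet-M\'elou, A. Elvey Price, S. Franceschi, C. Hardouin and K. Raschel, {\it On the stationary distribution of reflected Brownian motion in a wedge: differential properties}, arXiv:2101.01562.
\bibitem{KT} V. V. Kozlov and D. V. Treshchev, Math. USSR Izv. {\bf 34}, 555 (1990).
\bibitem{Osh} T. Oshima, {\it A class of completely integrable quantum systems associated with classical root systems}, arXiv:math-ph/0502019.
\bibitem{Zoh} E. Zohary, M. N. Shadlen and W. T. Newsome, Nature {\bf 370}, 140 (1994).
\bibitem{Kos} B. Kostant, Invent. Math. {\bf 48}, 101 (1978).
\bibitem{GW} R. Goodman and N. R. Wallach, Commun. Math. Phys. {\bf 83}, 355 (1982).
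\bibitem{Zer} M. Zerner, C. R. Acad. Sci. Paris S\'er. A {\bf 272}, 1646 (1971).
\end{thebibliography}

\end{document}
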